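# Optimal Anytime Influence Bounds and Explosion Times in Continuous-Time Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is concerned with the earliest time at which an information cascade can reach a positive fraction of a network of $n$ nodes. Scaman, Lemonnier and Vayatis bounded the influence through the spectral radius $\rho(s)$ of the Laplace hazard matrix, and deduced the lower bound $(1-o(1))\ln n/(2s_*)$, where $\rho(s_*)=1$. We strengthen their influence bound for arbitrary networks and delays, and we determine the worst case when the delays have a common law. For undirected networks with bounded weighted degrees, we improve the bound by a power of $n$ and find the optimal coefficient of $\ln n$, which always exceeds $1/(2s_*)$. Without a degree bound, the optimal time is $(\ln n+c\ln\ln n)/(2s_*)+O(1)$. Here $c=0$ for directed networks with deterministic delays, $c=1/2$ for directed networks with random delays, and $c=1$ for undirected networks with non-arithmetic delays. In the last case we identify the entire worst-case influence curve.

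## 1 Introduction

A health agency facing an outbreak, or a platform facing a rumor, needs to know how much time remains before a large part of the population is reached. The network is rarely known in detail, so guarantees that rest on a few summary quantities are especially useful. We study such guarantees in the continuous-time information cascade model of [1].

The final size of a contagion is known to be controlled by spectral radii [2, 3], and recent work locates the percolation threshold of general finite graphs in these terms [4]. Message passing gives upper bounds computed from the whole network [5, 6], and the Kermack–McKendrick equation bounds the homogeneously mixing epidemic [7]. For a finite horizon and an arbitrary network, the best closed-form spectral result that we know is the main bound of Scaman, Lemonnier and Vayatis [8, Proposition 2 and Corollaries 1–3]. With exponential delays it gives an influence $O(\sqrt{nT}\,e^{s_*T})$, and the simulations in [8] show a gap at intermediate times.

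In this paper, we embed that bound in a one-parameter family and prove further bounds that apply at $s=s_*$ itself. We then construct matching networks. For one influencer and a common delay law, the earliest possible explosion times are as follows.

| Networks | Earliest explosion time |
|---|---|
| directed, deterministic delays | $\ln n/(2s_*)+O(1)$ |
| directed, random delays | $(\ln n+\frac12\ln\ln n)/(2s_*)+O(1)$ |
| undirected, non-arithmetic delays | $(\ln n+\ln\ln n)/(2s_*)+\text{explicit constant}+o(1)$ |
| undirected, bounded weighted degrees | $(\kappa+o(1))\ln n$, with explicit $\kappa>1/(2s_*)$ |

Several ideas are borrowed. The first inequality of Lemma 1 and its Laplace transform come from [8]. Induced $\ell^p$ norms were used for percolation in [9], and the proof of (3) is close to the symmetrization and Jensen argument of [10]. Lemma 2 uses the resolvent positivity behind Berger's power inequality [11]. Our factor $T^{-1/2}$ is an analogue of the spectral $1/t$ bound on return times in [12]. The limit curve is the classical one of [13, 14], the coupling with ghosts follows [15], and $\kappa$ has the form of an inverse branching random walk speed [16].

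Section 2 sets out the model, and Section 3 states the general bounds. Section 4 gives the optimal results for particular models, and Section 5 describes the extremal networks. The proofs follow the references.

## 2 Continuous-Time Information Cascades

### 2.1 Propagation and influence

Each ordered pair of nodes carries an independent delay $\tau_{ij}\in(0,\infty]$. A set $A$ of $n_0$ influencers is infected at time $0$, where $1\le n_0<n$. The infection time $\tau_j$ is the least total delay of a path from $A$ to $j$. We write

$$x_j(t)=\mathbb P(\tau_j\le t),\qquad \sigma_A(T)=\sum_jx_j(T),\qquad m=n-n_0,\qquad N=m/n_0.$$

### 2.2 Tilted Laplace hazard radii

A *hazard kernel* is a nonzero matrix $H$ of measures on $(0,\infty)$ such that

$$\mathbb P(\tau_{ij}>t)\ge e^{-H_{ij}((0,t])}\quad\text{for all }t,$$

and whose Laplace transform $\hat H(s)$ is finite for $s>0$. The Laplace hazard matrix of [8] is such an $\hat H$, because $1-\alpha r\ge(1-\alpha)^r$ for $r\in[0,1]$. The network is *undirected* if $H=H^\top$.

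**Definition 1.** *For $\theta\in[0,1]$, with $0^0=1$, the tilted radius is*

$$\rho_\theta(s)=\max\Big\{\sum_{i,j}\hat H_{ij}(s)\,g_i^{1+\theta}g_j^{1-\theta}:\ g\ge0,\ \|g\|_2=1\Big\}.$$

Thus $\rho(s):=\rho_0(s)$ is the spectral radius of $(\hat H(s)+\hat H(s)^\top)/2$ used in [8]. It is convex and strictly decreasing. At the other end, $D(s):=\rho_1(s)$ is the largest row sum of $\hat H(s)$.

### 2.3 Explosion time of a contagion

The limiting critical time of [8] is infinite when the rates stay fixed as $n$ grows. We therefore use its finite-size version

$$T_q=\inf\{T:\ \sigma_A(T)\ge n_0+qm\},\qquad 0<q<1.$$

## 3 Bounds for the influence of a set of nodes

### 3.1 Upper bounds at time $T$

In this section every edge may have its own delay law.

**Theorem 1.** *Let $s>0$, $\theta\in[0,1]$ and $p=2/(1+\theta)$. For every network and every $T\ge0$,*

$$\sigma_A(T)\le n_0+m\gamma e^{sT},\quad\text{where }\gamma\in(0,1)\text{ solves}\quad\frac{-\ln(1-\gamma)}{\gamma}=\rho_\theta(s)\Big(1+\frac1{N\gamma^p}\Big).\tag{1}$$

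*In particular, if $\rho_\theta(s)<1$, then*

$$\sigma_A(T)\le n_0+m\Big(\frac{\rho_\theta(s)}{(1-\rho_\theta(s))N}\Big)^{(1+\theta)/2}e^{sT}.\tag{2}$$

*If the network is undirected, $\rho(s)\le\bar\rho$ and $D(s)\le\bar\rho\cosh\xi$ with $\xi\ge0$, then*

$$\rho_\theta(s)\le\bar\rho\cosh(\theta\xi).\tag{3}$$

The case $\theta=0$ is [8, Proposition 2]. In an undirected network, a small $\theta$ improves the exponent of $N$ to first order, while by (3) it increases the radius only to second order.

The next theorem uses only the function $\rho$. It remains useful at $\rho(s)=1$, where the right side of (2) diverges.

**Theorem 2.** *Let $s>0$ satisfy $\rho(s)\le1$, and let $T\ge0$.*

*(a) For every network,*
$$\sigma_A(T)\le n_0+2\sqrt{\frac{n_0m}{1-\rho(2s)}}\;e^{sT}.$$

*(b) For every undirected network,*
$$\sigma_A(T)\le n_0+C\sqrt{\frac{n_0m}{1+sT}}\;e^{sT},$$
*where $C$ depends only on upper bounds for $\rho(s/2)$ and $1/(1-\rho(2s))$.*

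### 3.2 Lower bounds on the explosion time

**Corollary 1.** *Let $\rho(s_*)=1$ with $s_*>0$, and let $N\ge3$. Then*

$$2s_*T_q\ge\ln N-C_1.$$

*If the network is undirected, then also*

$$2s_*T_q\ge\ln N+\ln\ln N-C_2,\qquad 2s_*T_q\ge\frac{2+2\theta}{2+\theta}\ln N-C_3,$$

*where $\theta=(1-\rho(2s_*))/(8D(s_*))$. The constants depend only on $q$, on $\rho(2s_*)$, and on $\rho(s_*/2)$ for $C_2$ and $D(s_*)$ for $C_3$.*

## 4 Application to specific contagion models

### 4.1 Fixed transmission pattern

Fix a probability distribution $F$ on $(0,\infty)$ and a number $R>1$. Consider the networks with

$$\mathbb P(\tau_{ij}\le t)=\alpha_{ij}F(t),\qquad W_{ij}=-\ln(1-\alpha_{ij}),$$

whose *radius*, the spectral radius of $(W+W^\top)/2$, is at most $R$. This is the setting of [8, Section 4.1], and $H=WF$ is a hazard kernel. Define $s_*$ and $\mu$ by

$$R\hat F(s_*)=1,\qquad\mu=R\int te^{-s_*t}F(dt).$$

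Under a degree constraint, Theorem 1 gives the exact leading constant.

**Theorem 3.** *Let $D=R\cosh\xi$ with $\xi\ge0$. Define $s_\theta$ by $R\cosh(\theta\xi)\hat F(s_\theta)=1$, and put*

$$\kappa=\max_{0\le\theta\le1}\frac{1+\theta}{2s_\theta}\in\Big(\frac1{2s_*},\frac1{s_*}\Big].$$

*Let $\Sigma_n(T)$ be the supremum of the influence of one node, over undirected networks on $n$ nodes with radius at most $R$ and row sums of $W$ at most $D$.*

- *If $0<c<\kappa$, then $\Sigma_n(c\ln n)=O(n^{1-\eta})$ for some $\eta>0$.*
- *If $c>\kappa$, then $\liminf_n\Sigma_n(c\ln n)/n>0$.*

We now drop the degree constraint. For given $n$ and $n_0$, let $S^{\to}(T)$ be the supremum of $(\sigma_A(T)-n_0)/m$ over all networks of radius at most $R$. Let $S^{\leftrightarrow}(T)$ be the supremum over the undirected ones. Put

$$(\Phi f)(z)=1-\exp\Big(-R\int f(ze^{-s_*t})F(dt)\Big),\qquad\Psi=\lim_{k\to\infty}\Phi^k(\mathrm{id}).$$

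This is the Kermack–McKendrick curve. As we check in the proofs, it is concave, satisfies $\Psi(z)\sim z$ at $0$, and increases to the positive root $\gamma_\infty$ of $\gamma=1-e^{-R\gamma}$.

**Theorem 4.** *(a) Let $h=h(T)$ be $1$ if $F$ is a point mass, and $\sqrt T$ otherwise. For all sufficiently large $T$ and $N$, with constants depending only on $F$ and $R$,*

$$S^{\to}(T)\asymp\min\Big\{1,\frac{e^{s_*T}}{\sqrt{Nh}}\Big\}.$$

*(b) Suppose that $F$ is non-arithmetic, that is, not supported on any lattice $d\mathbb Z$. As $T$ and $N$ tend to infinity in any manner,*

$$S^{\leftrightarrow}(T)=(1+o(1))\,\Psi\Big(\frac{e^{s_*T}}{s_*\sqrt{2e\mu TN}}\Big).$$

Solving for $T$ gives the earliest explosion times.

**Corollary 2.** *For fixed small $q$, the infimum of $2s_*T_q$ over all networks of radius at most $R$ is $\ln N+O(1)$ if $F$ is a point mass, and $\ln N+\frac12\ln\ln N+O(1)$ otherwise. For non-arithmetic $F$ and $0<q<\gamma_\infty$, the infimum over the undirected ones is*

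$$\ln N+\ln\ln N+\ln\big(e\mu s_*\Psi^{-1}(q)^2\big)+o(1).$$

In particular, both parts of Theorem 2 have the optimal order.

### 4.2 Exponential delays

For delays of rate $\lambda$, we have $s_*=\lambda(R-1)$ and $\mu=1/(\lambda R)$. Corollary 4 of [8] bounds $\sigma_A(T)-n_0$ by $\sqrt{2e\lambda RT\,n_0m}\,e^{s_*T}$. For large $T$ before the explosion, this exceeds the directed worst case by a factor of order $T^{3/4}$, and the undirected worst case by the factor $(2e+o(1))s_*T$.

For $\lambda=1$ and $R=4$, the coefficient of $\ln n$ in [8] is $1/6$. The optimal coefficient for undirected networks is about $0.197$ when $D=8$, and $1/3$ when $D=4$.

### 4.3 SI and SIR epidemics

Consider an undirected graph with adjacency matrix $\mathcal A$, spectral radius $\Lambda$ and maximum degree $\Lambda\cosh\xi$. The SI model with rate $\beta$ has hazard kernel $\beta\mathcal A\,dt$. Theorems 2(b) and 1 give

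$$\sigma_A(T)\le n_0+C\sqrt{\frac{n_0m}{1+\beta\Lambda T}}\,e^{\beta\Lambda T},\qquad T_q\ge(1-o(1))\frac{\ln N}{2\beta\Lambda}\max_{0\le\theta\le1}\frac{1+\theta}{\cosh\theta\xi},$$

with an absolute constant $C$. The choice $\theta=1$ recovers the usual branching process bound.

All our upper bounds use the model only through Lemma 1. For the SIR model with removal rate $\delta$, its first inequality is established in the proof of [8, Proposition 3], with $W=\ln(1+\beta/\delta)\mathcal A$ and $F$ exponential of rate $\beta+\delta$. The upper bounds therefore hold for SIR too.

### 4.4 Discrete-time cascades

If $F$ is a point mass at $T_0$, then [8, Corollary 5] has the prefactor $\sqrt{2eT/T_0}$ in front of $\sqrt{n_0m}\,R^{T/T_0}$. Theorem 2(a) replaces it by $2\sqrt{R/(R-1)}$; in this special case a constant prefactor also follows from [11]. For undirected networks, Theorem 2(b) gives the decaying prefactor $O(T^{-1/2})$.

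## 5 Extremal networks

Tightness is proved with the three families below. Unlisted weights are zero, and unused nodes are isolated. Loops are allowed for convenience: deleting them changes no infection time and increases neither the radius nor a row sum.

**Growing layers (Theorem 3).** Take layers $V_0,\dots,V_J$ of sizes $M_j=\lfloor Me^{2\xi j}\rfloor$, where $M$ is a large constant and $J$ is maximal. Join $V_j$ and $V_{j+1}$ completely, in both directions, with weight $Re^{-(2j+1)\xi}/(2M)$. Each block has norm at most $R/2$, so the radius is at most $R$. The row sums are at most $R\cosh\xi$.

**A chain feeding a clique (Theorem 4(a)).** Take $V_0=A$, $m_0=n_0$, and layers $V_1,\dots,V_k$ of sizes $m_j=\lfloor m/(2(k+1-j)^2)\rfloor$. All edges from $V_{j-1}$ to $V_j$ have weight $R/\sqrt{m_{j-1}m_j}$, further divided by $\sqrt h$ when $j=k$. All edges inside $V_k$ have weight $R(1-\frac1{2h})/m_k$. The radius is at most $R$ because

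$$\sum_{j=1}^{k-1}f_{j-1}f_j+\frac{f_{k-1}f_k}{\sqrt h}+\Big(1-\frac1{2h}\Big)f_k^2\le\sum_{j=0}^kf_j^2.$$

**Hubs and a clique (Theorem 4(b)).** Let $b=R(1-\mu/(2T))$. Edges inside $A^c$ have weight $b/m$, and edges between $A$ and $A^c$ have weight $\sqrt{R(R-b)/(n_0m)}$. The radius is exactly $R$. Networks of this shape appear in [3, 8]; here the weights are tuned to the horizon.

## 6 Conclusion

We have improved the anytime influence bound of [8] for arbitrary delays, and determined the worst-case explosion time for a fixed transmission pattern. Symmetry and random delays each postpone the explosion at order $\ln\ln n$. Symmetry together with bounded degrees postpones it at leading order. Optimality is meant over classes of networks, and a particular network may be much slower. The exact constant in Theorem 4(a) is left open.

## References

[1] M. Gomez-Rodriguez, D. Balduzzi, B. Schölkopf. Uncovering the temporal dynamics of diffusion networks. ICML, 2011.

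[2] M. Draief, A. Ganesh, L. Massoulié. Thresholds for virus spread on networks. *Ann. Appl. Probab.*, 2008.

[3] R. Lemonnier, K. Scaman, N. Vayatis. Spectral bounds in random graphs applied to spreading phenomena and percolation. arXiv:1603.07970. See also arXiv:1407.4744.

[4] M. Christoph, P. Morawski, Y. Wigderson. The critical probability for percolation on finite graphs. arXiv:2608.19145.

[5] B. Karrer, M. Newman. Message passing approach for general epidemic models. *Phys. Rev. E*, 2010.

[6] E. Abbe, S. Kulkarni, E. J. Lee. Nonbacktracking bounds on the influence in independent cascade models. NIPS, 2017.

[7] R. Wilkinson, F. Ball, K. Sharkey. The deterministic Kermack–McKendrick model bounds the general stochastic epidemic. arXiv:1602.01730.

[8] K. Scaman, R. Lemonnier, N. Vayatis. Anytime influence bounds and the explosive behavior of continuous-time diffusion networks. NIPS, 2015.

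[9] K. Hamilton, L. Pryadko. Algebraic bounds for heterogeneous site percolation on directed and undirected graphs. arXiv:1505.03963.

[10] S. Gouëzel, F. Mathéus, F. Maucourant. Sharp lower bounds for the asymptotic entropy of symmetric random walks. arXiv:1209.3378.

[11] C. Berger. A strange dilation theorem. *Notices Amer. Math. Soc.*, 1965.

[12] O. Gurel-Gurevich, A. Nachmias. Nonconcentration of return times. *Ann. Probab.*, 2013.

[13] O. Diekmann. Limiting behaviour in an epidemic model. *Nonlinear Anal.*, 1977.

[14] A. Barbour, G. Reinert. Approximating the epidemic curve. *Electron. J. Probab.*, 2013.

[15] F. Ball, P. Donnelly. Strong approximations for epidemic models. *Stochastic Process. Appl.*, 1995.

[16] J. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Adv. Appl. Probab.*, 1976.

[17] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, Chapter XI. Wiley, 1971.

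[18] V. Petrov. *Sums of Independent Random Variables*, Chapter III. Springer, 1975.

## Mathematical Arguments

Write $\phi(r)=1-e^{-r}$, $a=\mathbf 1_A$ and $u=\mathbf 1_{A^c}$. Norms are Euclidean. Functions of time vanish on $(-\infty,0)$, and measures are identified with their distribution functions. Let $K$ be $H$ with the columns indexed by $A$ set to zero. Put

$$\nu=\sum_{k\ge1}a^\top K^{*k}u,\qquad G(z)=(I-\hat K(z))^{-1}.$$

When $\rho(\operatorname{Re}z)<1$, the Neumann series converges and $\hat\nu(z)=a^\top G(z)u$.

### Tilted bounds: proof of Theorem 1

**Lemma 1.** *For $j\notin A$, we have $x_j\le\phi(\sum_iH_{ij}*x_i)$. Consequently $x_j\le\sum_{k\ge1}(a^\top K^{*k})_j$, and $\sigma_A(T)-n_0\le\nu([0,T])$.*

*Proof.* The events $\{\tau_i+\tau_{ij}>t\}$ are increasing in the independent delays. By Harris' inequality, the probability of their intersection is at least the product of their probabilities. Since $\tau_i$ is independent of $\tau_{ij}$, Jensen's inequality gives

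$$\mathbb P(\tau_i+\tau_{ij}>t)\ge\mathbb E\,e^{-H_{ij}(t-\tau_i)}\ge e^{-(H_{ij}*x_i)(t)}.$$

This proves the first claim. Now use $\phi(r)\le r$ and iterate. The remainder vanishes, since $K^{*k}(t)\le e^{rt}\hat H(r)^k\to0$ for large $r$. ∎

*Proof of Theorem 1.* Let $f_j=\mathbb Ee^{-s\tau_j}$. Integrating Lemma 1 against $se^{-st}dt$ and using concavity gives $f_j\le\phi(\sum_i\hat H_{ij}(s)f_i)$ for $j\notin A$.

Put $Q=\sum_{j\notin A}f_j^p$, which we may assume positive, $S=\sum_{j\notin A}f_j^{p-1}$ and $y=Q/S$. Average the preceding inequalities with weights $f_j^{p-1}/S$, and apply Definition 1 with $g$ proportional to $f^{p/2}$. This gives

$$y\le\phi\Big(\rho_\theta(s)\frac{Q+n_0}{S}\Big),\qquad\text{so}\qquad\frac{-\ln(1-y)}y\le\rho_\theta(s)\Big(1+\frac{n_0}Q\Big).$$

Let $\bar f=(Q/m)^{1/p}$. The power mean inequality gives $S\le m\bar f^{p-1}$, so $y\ge\bar f$. In the equation defining $\gamma$, the left side increases and the right side decreases. Hence $\bar f\le\gamma$. Markov's inequality now gives

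$$\sigma_A(T)-n_0\le e^{sT}\sum_{j\notin A}f_j\le m\bar fe^{sT},$$

which proves (1). Since $-\ln(1-\gamma)\ge\gamma$, (2) follows.

For (3), we may assume by continuity that $g>0$ and $\xi>0$. The function $\cosh r\mapsto\cosh\theta r$ is concave, since its derivative $\theta\sinh(\theta r)/\sinh r$ is nonincreasing for $r>0$. Its tangent at $r=\xi$ gives

$$\cosh\theta r\le c_0+c_1\cosh r,\qquad c_1=\frac{\theta\sinh\theta\xi}{\sinh\xi},\quad c_0=\cosh\theta\xi-c_1\cosh\xi.$$

Here $c_0\ge0$, because $\theta\tanh\theta\xi\le\tanh\xi$. By symmetry,

$$\sum_{i,j}\hat H_{ij}g_i^{1+\theta}g_j^{1-\theta}=\sum_{i,j}\hat H_{ij}g_ig_j\cosh\Big(\theta\ln\frac{g_i}{g_j}\Big)\le\sum_{i,j}\hat H_{ij}\Big(c_0g_ig_j+c_1\frac{g_i^2+g_j^2}2\Big).$$

The right side is at most $c_0\bar\rho+c_1\bar\rho\cosh\xi=\bar\rho\cosh\theta\xi$. ∎

### Bounds at the growth rate: proofs of Theorem 2 and Corollary 1

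**Lemma 2.** *Let $M$ be a complex matrix with $Ma=0$ and $|\zeta^*M\zeta|<1$ for all unit vectors $\zeta$. Then $G=(I-M)^{-1}$ satisfies $|a^\top Gu|^2\le4n_0\operatorname{Re}(u^\top Gu)$.*

*Proof.* The matrix $Q=G+G^*=G^*(2I-M-M^*)G$ is positive semidefinite. Since $Ga=a$, we have $a^\top Qa=2n_0$ and $a^\top Qu=a^\top Gu$. Apply the Cauchy–Schwarz inequality for $Q$. ∎

*Proof of Theorem 2(a).* By continuity, assume $\rho(s)<1$. The Cauchy law $P(d\omega)=s\,d\omega/(\pi(s^2+\omega^2))$ has Fourier transform $e^{-s|t|}$. Hence

$$e^{-sT}\nu([0,T])\le\int e^{-st-s|T-t|}\nu(dt)=\int e^{i\omega T}a^\top G(s+i\omega)u\,P(d\omega),$$

and likewise $\int G(s+i\omega)P(d\omega)=G(2s)$. By Lemma 2 and Cauchy–Schwarz, the right side above is at most $2(n_0u^\top G(2s)u)^{1/2}$. Finally, $\|G(2s)\|\le1/(1-\rho(2s))$, because $\operatorname{Re}\zeta^*(I-\hat K(2s))\zeta\ge(1-\rho(2s))\|\zeta\|^2$. ∎

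*Proof of Theorem 2(b).* Rescale time so that $s=1$. Constants depend only on the two stated bounds.

*Step 1.* We show that for some $c\in(0,1)$,

$$|\zeta^*(I-\hat H(1+z))\zeta|\ge c|z|\,\|\zeta\|^2\qquad(\operatorname{Re}z\ge0,\ |z|\le c,\ \zeta\in\mathbb C^n).\tag{4}$$

Let $\|\zeta\|=1$. By symmetry, $\pi(dt)=e^{-t}\zeta^*H(dt)\zeta$ is a real signed measure. Its absolute value is at most $\bar\pi(dt)=e^{-t}|\zeta|^\top H(dt)|\zeta|$, which has mass at most $1$ and second moment at most $C\rho(1/2)$. Put $\varepsilon=1-\int d\pi\ge0$ and $\mu_\zeta=\int t\,d\pi=O(1)$. Then

$$\zeta^*(I-\hat H(1+z))\zeta=\varepsilon+z\mu_\zeta+O(|z|^2).$$

The positive measure $\bar\pi-\pi$ has mass at most $\varepsilon$, so its first moment is at most $C\sqrt\varepsilon$. Therefore

$$\mu_\zeta\ge\int(1-e^{-t})\,d\bar\pi-C\sqrt\varepsilon\ge1-\varepsilon-\rho(2)-C\sqrt\varepsilon.$$

If $\varepsilon$ is below a small constant, then $\mu_\zeta$ is bounded below by a positive constant, and $|\varepsilon+z\mu_\zeta|\ge|z|\mu_\zeta$. Otherwise the term $\varepsilon$ dominates for small $|z|$. This proves (4).

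*Step 2.* For $\operatorname{Re}z>0$, put $X(z)=G(1+z)^\top a$, and abbreviate $\hat H=\hat H(1+z)$. We have $X=1$ on $A$ and $X=\hat HX$ on $A^c$, so

$$X^*(I-\hat H)X=n_0-a^\top\hat HX.$$

For real $z$ the left side is nonnegative. Since $a^\top\hat HX$ is the Laplace transform of a positive measure, it follows that $|a^\top\hat HX|\le n_0$ for complex $z$ too. By (4), $\|X\|^2\le2n_0/(c|z|)$ when $|z|\le c$.

The derivative $X'$ vanishes on $A$ and satisfies $(I-\hat H)X'=\hat H'X$ on $A^c$. Thus $X'^*(I-\hat H)X'=X'^*\hat H'X$. Also $\|\hat H'\|\le\rho(1/2)$, because $te^{-t}\le e^{-t/2}$. A second use of (4) gives

$$\Big|\int te^{-(1+z)t}\nu(dt)\Big|=|u^\top X'(z)|\le C\sqrt{n_0m}\,|z|^{-3/2}.\tag{5}$$

*Step 3.* Let $T\ge2/c$ and $z=1/T+i\omega$. The Fourier transform of $\psi(\omega)=(1-2|\omega|/c)_+$ is nonnegative, and is at least $c/4$ on $[-1,1]$. Integrating the transform in (5) against $e^{i\omega T}\psi(\omega)\,d\omega$ gives

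$$\frac c4(T-1)e^{-T-1}\nu([T-1,T])\le C\sqrt{n_0m}\int_{\mathbb R}|1/T+i\omega|^{-3/2}d\omega\le C'\sqrt{n_0mT}.$$

Hence $\nu([T-1,T])\le C\sqrt{n_0m/T}\,e^T$. Sum this over the unit intervals ending at $T,T-1,\dots$, and use part (a) on $[0,2/c]$. ∎

*Proof of Corollary 1.* The first bound is Theorem 2(a). Theorem 2(b) gives $2s_*T_q\ge\ln N+\ln(1+s_*T_q)-C$, and inserting the first bound yields the second.

For the third, let $\delta=1-\rho(2s_*)$ and $s=(1+\theta/2)s_*$. By convexity, $\rho(s)\le\bar\rho:=1-\delta\theta/2$. Take $\cosh\xi=D(s_*)/\bar\rho\le2D(s_*)$. Then $\cosh\theta\xi\le1+\theta^2\cosh\xi\le1+\delta\theta/4$. Thus (3) gives $\rho_\theta(s)\le1-\delta\theta/4$, and (2) applies. ∎

### Bounded degrees: proof of Theorem 3

For $c<\kappa$, apply (2) and (3) with a maximizing $\theta$ and with $s$ slightly larger than $s_\theta$. Now let $c>\kappa$.

*Step 1: parameters.* Let $\mu_\theta=-\hat F'(s_\theta)/\hat F(s_\theta)$, which is nonincreasing in $\theta$. Then $s'_\theta=\xi\tanh(\theta\xi)/\mu_\theta$. The derivative of $(1+\theta)/s_\theta$ has the sign of

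$$\chi(\theta)=s_\theta-(1+\theta)s'_\theta.$$

Since $\chi(0)>0$, we have $\kappa>1/(2s_*)$. If $\xi>0$, then $s_\theta$ is strictly convex, so $\chi$ is strictly decreasing.

If $\chi(1)>0$, then $\kappa=1/s_1$. In that case, increase $\xi$ and decrease $R$, keeping $R\cosh\xi=D$, until $\chi(1)=0$. This leaves $s_1$ and $\mu_1$ unchanged, keeps $s_\theta$ defined near $\theta=1$, and only shrinks the class of networks.

In all cases we now have $\xi>0$ and some $\theta_*\in(0,1]$ with $\chi(\theta_*)=0$ and $\kappa=1/(2s'_{\theta_*})$. Fix $\theta$ slightly below $\theta_*$, and $c'$, such that

$$\chi(\theta)>0,\qquad1/(2s'_\theta)<c'<c.$$

*Step 2: amplification.* For an integer $d$, put $t=2\xi c'd$. A *route* is a walk from $0$ to $d$ with $k\le2d/\tanh\theta\xi$ steps $\pm1$, whose intermediate positions lie strictly between $0$ and $d$. Set

$$\Gamma=\sum_{\text{routes}}(R/2)^ke^{-\xi d}F^{*k}(t).$$

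Consider the random walk whose step and duration $(\pm1,r)$ have the probability law $\frac R2e^{\pm\theta\xi-s_\theta r}F(dr)$. Its drift is $\tanh\theta\xi$ and its mean duration is $\mu_\theta$. If $S$ is the time elapsed when it first reaches $d$, then

$$\Gamma=\mathbb E\big[e^{s_\theta S-(1+\theta)\xi d};\ \text{the stopped walk is a route},\ S\le t\big].$$

With positive probability the walk stays positive forever. By the law of large numbers, $k/d\to1/\tanh\theta\xi$ and $S/d\to\xi/s'_\theta<t/d$. Hence $\Gamma\ge\exp(d\xi\chi(\theta)/s'_\theta-o(d))$. Fix $d$ such that $\Gamma\ge4$.

*Step 3: crossing $d$ layers.* Use the growing layers of Section 5. Let $I\subset V_j$ have size $\lceil\eta M_j\rceil$. For $v\in V_{j+d}$, let $Z_v$ count the self-avoiding paths from $I$ to $v$ that have total delay at most $t$ and whose layers follow a route shifted by $j$.

The transmission probabilities into a node sum to $\frac R2e^{-\xi}+O(1/M_j)$ over the preceding layer, and to $\frac R2e^{\xi}+O(1/M_j)$ over the next one. Thus $\mathbb EZ_v=\Gamma\eta+O(1/M_j)$.

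In this block all layers have size $O(M_j)$ and all transmission probabilities are $O(1/M_j)$. A fixed pattern with $w$ vertices and $l$ directed edges, rooted at $v$, therefore has $O(M_j^{w-1-l})$ transmitting copies in expectation. The union of two distinct paths to $v$ has $l\ge w-1$. If equality holds, every vertex other than $v$ has exactly one outgoing edge, so the paths start at different points of $I$. Consequently

$$\mathbb E\binom{Z_v}2\le C\eta^2+O(1/M_j),$$

with $C$ independent of $\eta$.

Fix $\eta$ small. For large $M$, the variable $Y=\sum_v\big(Z_v-\binom{Z_v}2\big)$ has mean at least $3\eta M_{j+d}$, and $Y\le\#\{v:Z_v\ge1\}$. It is a signed sum of indicators attached to connected patterns of bounded size. Edge-disjoint patterns are independent, and two overlapping patterns have a connected union. The same count thus gives $\operatorname{Var}Y=O(M_j)$. By Chebyshev's inequality, at least $\lceil\eta M_{j+d}\rceil$ nodes of $V_{j+d}$ are reached, except with probability $O(1/M_j)$.

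*Step 4: iteration.* Successive blocks of $d$ layers use disjoint edges. For large $M$, their failure probabilities sum to at most $1/2$. With a positive probability independent of $n$, an influencer in $V_0$ infects all of $V_d$ in bounded time using only the first block.

With probability bounded below, a fraction $\eta$ of $V_{d\lfloor J/d\rfloor}$ is therefore infected by time $2\xi c'J+O(1)=c'\ln n+O(1)$. This layer has size of order $n$. ∎

### Worst-case influence: proof of Theorem 4

Write $s=s_*$ and $c_k(t)=e^{-st}R^kF^{*k}(t)$ for $k\ge1$. Constants depend only on $F$ and $R$.

**Lemma 3.**

1. *We have $c_k\le1$ and $\sum_kc_k\le C$. If $F$ is not a point mass, then $c_k\le C/\sqrt k$.*
2. *For each $\eta>0$, the sum $\sum_{|k-t/\mu|>\eta t}c_k(t)$ decays exponentially in $t$.*
3. *There is $C_0$ such that $\sum_{|k-t/\mu|\le C_0h(t)}c_k(t)\ge1/C_0$ for large $t$.*
4. *If $F$ is non-arithmetic, then as $t\to\infty$, uniformly in $r\in[0,t]$,*

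$$\sqrt r\sum_k\Big(1-\frac rt\Big)^{k-1}c_k(t)=\frac{\sqrt r\,e^{-r/\mu}}{s\mu}+o(1),\qquad\sqrt r\sum_k(-1)^k\Big(1-\frac rt\Big)^{k-1}c_k(t)=o(1).$$

*Proof.* Let $S_k$ be a random walk with step law $Re^{-st}F(dt)$. This law has mean $\mu$ and an exponential moment, and

$$c_k(t)=\mathbb E[e^{-s(t-S_k)};\ S_k\le t].$$

The expected number of visits to a unit interval is bounded [17]. For nondegenerate steps, the Kolmogorov–Rogozin inequality gives $\sup_y\mathbb P(S_k\in[y,y+1])\le C/\sqrt k$ [18]. These facts prove item 1.

For item 2, use $c_k(t)\le e^{rt}(R\hat F(s+r))^k$ and $\ln(R\hat F(s+r))=-\mu r+O(r^2)$, with small $r$ of either sign.

Let $k(t)$ be the last index with $S_k\le t$. Both $t-S_{k(t)}$ and $(k(t)-t/\mu)/h(t)$ are tight as $t\to\infty$ [17]. Keeping only the term $k(t)$ inside the expectation proves item 3.

For item 4, apply the key renewal theorem [17] to $(S_k)$ and $(S_{2k})$, both non-arithmetic. It gives $\sum c_k\to1/(s\mu)$ and $\sum c_{2k}\to1/(2s\mu)$. It thus suffices to show that

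$$\sup_{0\le r\le t}\sqrt r\sum_k\big|(1-r/t)^{k-1}-e^{-r/\mu}\big|\,c_k(t)\to0.$$

By item 2 we may restrict to $|k-t/\mu|\le\eta t$. There both terms in the absolute value are at most $e^{-r/(2\mu)}$. Their difference tends to zero uniformly for bounded $r$, as $t\to\infty$ and then $\eta\to0$. ∎

The next lemma reverses Lemma 1 when the weights are small. Fix $R_1>R$ with $R_1\hat F(5s/4)<1$. For $j\notin A$, put

$$\pi_j=\sum_{i\in A}\alpha_{ij},\qquad(\mathcal My)_j=\pi_jF+\sum_{i\notin A}\alpha_{ij}F*y_i.$$

Let $\ell$ be the minimal nonnegative solution of $\ell=\mathcal M\ell$.

**Lemma 4.** *Suppose that $\alpha_{ij}\le\delta$, $\pi_j\le\bar\pi$ and $\sum_{i\notin A}\alpha_{ij}\le R_1$ for all $i,j\notin A$. There are distribution functions $y_v$, possibly defective, with $y\ge\phi(\mathcal My)$ and*

$$x_v(T)\ge y_v(T)-C\bar\pi\delta e^{5sT/2}.\tag{6}$$

*Suppose also that $\ell_j(t)\le E(1+i)^2e^{st}$ for all $t$, whenever a walk of $i\ge0$ steps in $A^c$ leads from $j$ to $v$. Then*

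$$y_v(t)\ge\ell_v(t)-CE^2e^{2st}.\tag{7}$$

*Proof.* Form a tree with root labelled $v$, in which every vertex has one child for each label in $A^c$. A vertex labelled $j$ receives an independent copy of $(\tau_{ij})_i$. This vector gives the delays from its children and from the influencers. The depth of a vertex is its total delay to the root.

Let $y_v(t)$ be the probability that, for some vertex, its depth plus a delay from an influencer is at most $t$. By independence,

$$1-y_j=\prod_{i\in A}(1-\alpha_{ij}F)\prod_{i\notin A}(1-\alpha_{ij}F*y_i)\le e^{-(\mathcal My)_j}.$$

Put $r=5s/4$. The expected number of vertices of depth at most $T$ is at most $e^{rT}/(1-R_1\hat F(r))$. Visit them in order of depth, breaking ties by a fixed rule. The root is *real*. Another vertex is real if its parent is real and no earlier real vertex has its label. All other vertices are *ghosts*.

The status of a vertex is decided before its delay vector is revealed, and each label is real at most once. The real vertices therefore reproduce, in law, the backward shortest-path exploration of the network from $v$. Delays from the influencers are independent of depths and statuses. So $y_v(T)-x_v(T)$ is at most $\bar\pi$ times the expected number of ghosts of depth at most $T$.

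Such a ghost $w$ has a first ghost $g$ on its path from the root. The label of $g$ is that of an earlier real vertex $w'$, which is not below $g$. The union $U$ of the paths to $w$ and $w'$ consists of the edge into $g$ and four possibly empty segments: the common part, the branch to $w'$, the branch to the parent of $g$, and the path from $g$ to $w$.

The probability that both depths are at most $T$ is at most $e^{2rT}\prod_{f\in U}\mathbb Ee^{-r\tau_f}$. Summing over each segment costs at most $(1-R_1\hat F(r))^{-1}$. The edge into $g$ costs at most $\delta$, since the label of $g$ is determined by $w'$. This proves (6).

Finally, $\phi$ is increasing and 1-Lipschitz, and $\ell_j-\phi(\ell_j)\le\ell_j^2/2$. Hence

$$(\ell_j-y_j)_+\le\tfrac12\ell_j^2+\sum_{i\notin A}\alpha_{ij}F*(\ell_i-y_i)_+.$$

Iterate this inequality. The remainder vanishes because $R_1^kF^{*k}(t)\to0$. We obtain

$$\ell_v(t)-y_v(t)\le E^2e^{2st}\sum_{i\ge0}(1+i)^4(R_1\hat F(2s))^i,$$

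which is (7). ∎

*Proof of Theorem 4(a).* Let $W_A$ be $W$ with the columns in $A$ set to zero, and put $\beta_k=a^\top(W_A/R)^ku$. Apply Lemma 2 to $re^{i\omega}W_A/R$, average over $\omega\in[0,2\pi]$, and let $r\uparrow1$. Parseval's identity gives $\sum_k\beta_k^2\le4n_0m$. By items 1 and 2 of Lemma 3, $\sum_kc_k(T)^2\le C/h$. Hence

$$\nu([0,T])=e^{sT}\sum_k\beta_kc_k(T)\le CmL,\qquad L:=\frac{e^{sT}}{\sqrt{Nh}},$$

which proves the upper bound.

For the lower bound, first let $L\le1$ and let $T$ be large. Then $m\ge N\ge e^{2sT}/h$. Take the chain of Section 5 with $k=\lfloor T/\mu-C_0h\rfloor$. The total weight from $A^c$ into any node is at most $R+o(1)$, so Lemma 4 applies with $\bar\pi\le CT/\sqrt N$ and $\delta\le CT^2/N$. The error in (6) is at most $CT^3h^{3/2}e^{-sT/2}L^3\le C'L^3$.

If each $\alpha_{ij}$ is replaced by the larger number $W_{ij}$, then $\ell_v(t)$ becomes

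$$\sqrt{\frac{n_0}{m_j}}\,e^{st}c_j(t)\quad(v\in V_j,\ j<k),\qquad\sqrt{\frac{n_0}{m_kh}}\,e^{st}\sum_{i\ge0}\Big(1-\frac1{2h}\Big)^ic_{k+i}(t)\quad(v\in V_k).$$

All weights are exponentially small in $T$, so this replacement changes the contribution of walks of length $O(T)$ by a factor $1+o(1)$. Item 3 of Lemma 3 then gives $\ell_v(T)\ge cL$ on $V_k$.

Item 1 and the inequality $j(k+1-j)\ge k$ give $\ell(t)\le C(1+k-j)^2Le^{s(t-T)}$ on $V_j$. So (7) holds on $V_k$ with $E=CLe^{-sT}$, and $x_v(T)\ge cL-CL^2$ there. Since $|V_k|=\lfloor m/2\rfloor$, this proves the lower bound when $L$ is at most a small constant $L_0$.

If $L>L_0$, use the network built for an earlier time at which $L=L_0$. That time is large when $N$ is large. ∎

*Proof of Theorem 4(b).* We first check the properties of $\Psi$. The map $\Phi$ is monotone and $\Phi(\mathrm{id})\le\mathrm{id}$, so the iterates decrease to a fixed point. By induction they are concave, nondecreasing, 1-Lipschitz, and at least $z-z^2/(2(1-R\hat F(2s)))$. The limit inherits these properties, and the fixed point equation gives $\Psi(\infty)=\gamma_\infty$.

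Now put $L(t)=e^{st}/(s\sqrt{2e\mu tN})$ and $L=L(T)$. By passing to subsequences, we may assume that $L\to z\in[0,\infty]$.

*Upper bound.* Consider any sequence of undirected networks. Let $Y(t)=(m^{-1}\sum_{j\notin A}x_j(t)^2)^{1/2}$, which bounds $(\sigma_A(t)-n_0)/m$. Let $B$ be the restriction of $W$ to $A^c$, and set

$$w_j=\sum_{i\in A}W_{ij},\qquad P_b(t)=\sum_{k\ge1}b^{k-1}F^{*k}(t).$$

Lemma 1 gives $\sqrt m\,Y(t)\le\|P_B(t)w\|$.

After its $A\times A$ block is set to zero, $W$ still has spectrum in $[-R,R]$. Test this on vectors that are constant on $A$ and equal to $f$ on $A^c$. The discriminant condition gives

$$(w^\top f)^2\le Rn_0\,f^\top(RI\mp B)f.$$

Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $B$ on $[0,R]$ and $[-R,0)$. Taking $f=P_B(t)^2\Pi_\pm w$ yields

$$\|P_B(t)\Pi_\pm w\|^2\le n_0\max_{0\le b\le R}R(R-b)P_{\pm b}(t)^2.$$

For $b=R(1-r/t)$,

$$\sqrt{R(R-b)}\,P_{\pm b}(t)=e^{st}\sqrt{r/t}\sum_k(\pm1)^{k-1}(1-r/t)^{k-1}c_k(t).$$

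Apply item 4 of Lemma 3, and note that $\max_r\sqrt r\,e^{-r/\mu}=\sqrt{\mu/(2e)}$. Uniformly over networks, we get

$$Y(t)\le(1+o(1))L(t)\qquad(t\to\infty).\tag{8}$$

This settles the case $z=0$.

The function $r\mapsto\phi(\sqrt r)^2$ is concave, since its derivative $e^{-\sqrt r}\phi(\sqrt r)/\sqrt r$ decreases. Lemma 1, the inequalities of Jensen and Minkowski, and $\|w\|\le R\sqrt{n_0}$ give

$$Y\le\phi\big(R/\sqrt N+R\,F*Y\big).\tag{9}$$

In particular $\limsup Y(\infty)\le\gamma_\infty$, which settles $z=\infty$.

For $0<z<\infty$, put $\overline Y(t)=\limsup Y(T-t)$ for $t\ge0$. By (8), (9) and the reverse Fatou lemma,

$$\overline Y(t)\le ze^{-st},\qquad\overline Y(t)\le\phi\Big(R\int\overline Y(t+r)F(dr)\Big).$$

By induction, $\overline Y(t)\le\Phi^k(\mathrm{id})(ze^{-st})$ for every $k$. Thus $\overline Y(0)\le\Psi(z)$.

*Lower bound.* Let $z<\infty$, so that $m\ge N$ is exponentially large in $T$. Take the hubs and clique of Section 5. The quantities $\pi$, $\ell$ and $y$ of Lemma 4 do not depend on the node, and

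$$\ell=\pi P_{b'},\qquad\pi\sim R\sqrt{\frac{\mu}{2TN}},\qquad b'=m(1-e^{-b/m})=R\Big(1-\frac{\mu/2+o(1)}T\Big).$$

Item 4 of Lemma 3 gives $\ell(T-t)\sim Le^{-st}$ for fixed $t$. Item 1 gives $\ell(t)\le CLe^{s(t-T)}$ for all $t$. By (7), for each fixed $t\ge0$,

$$y(T-t)\ge(1-o(1))Le^{-st}-CL^2e^{-2st}.\tag{10}$$

The error in (6) is $O(N^{-3/2}e^{5sT/2})=o(L)$. This settles $z=0$.

For $0<z<\infty$, put $\Delta(t)=\big(\Psi(ze^{-st})-\liminf y(T-t)\big)_+$. By (10), $\Delta(t)\le Cz^2e^{-2st}$. From $y\ge\phi(b'F*y)$, Fatou's lemma and $\Phi\Psi=\Psi$, we get

$$\Delta(t)\le R\int\Delta(t+r)F(dr).$$

Iterating gives $\Delta(0)\le Cz^2(R\hat F(2s))^k$ for every $k$, so $\Delta(0)=0$. By (6), $\liminf x_v(T)\ge\Psi(z)$.

Finally, if $z=\infty$, apply this at an earlier time $T'\to\infty$ at which $L(T')$ equals a fixed $z'$, and then let $z'\to\infty$. ∎
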